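# An Exact Tracking Law for Conjugate Direction Algorithms in Adaptive PCA

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the steady state of the conjugate direction method when it takes one step after each update of a changing objective, with exact line search and no restarts. In high dimension, an entropy argument shows that the Hestenes–Stiefel method settles into a momentum method with explicit constant coefficients, and we obtain its tracking error in closed form. The relevant condition number has two factors, $\kappa=\kappa_1\kappa_2$. The error of gradient descent has the order of their product, and that of the best momentum method has the order of their geometric mean. The error of the conjugate direction method has the order of their sum, so it is fully accelerated only when the two factors are comparable. We further prove that, under exact line search, every formula for the direction coefficient and every restart strategy has error of order at least $\kappa^{2/3}$ on suitable spectra. Using the line search only for calibration restores the order $\kappa^{1/2}$ without tuning. We carry the exact law and the lower bound over to adaptive principal component analysis (PCA).**

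***Index Terms*—Adaptive principal component analysis, conjugate gradients, exact line search, momentum, tracking.**

## I. Introduction

Many adaptive algorithms keep a running correlation matrix and take one optimization step whenever it is updated. Chatterjee, Kang, and Roychowdhury [4] applied this plan to PCA, using steepest descent, conjugate direction, and Newton steps with exact line search. They wanted faster convergence and gains chosen by the data.

In their experiments, conjugate directions performed about as well as steepest descent. Yet on a fixed quadratic, conjugate directions reduce the dependence on the condition number to its square root. This raises a basic question about the whole family of algorithms: how much of the acceleration survives when the objective changes after every step?

### A. Earlier Analyses of Conjugate Directions

The classical theory [9] relies on orthogonality among all residuals, which a changing objective destroys. The closest earlier results fall into four groups.

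The first concerns adaptive conjugate gradient algorithms for filtering [2], [3] and for eigenvectors [4], [7]. Chang and Willson [3] argued, from an approximate analysis, that their steady state resembles that of steepest descent. We know of no earlier theorem that determines their coefficients or their tracking error.

The second concerns imperfect conjugacy on a fixed objective. An incorrect initial direction generally destroys finite termination [5], [15]. Greenbaum [8] analyzed perturbations that are small relative to the residual. Das Gupta *et al.* [6] showed that standard formulas need not accelerate on smooth, strongly convex functions. In our problem the perturbation persists and sets the size of the residual.

The third concerns fixed quadratics in high dimension. There the iteration becomes deterministic [13]. Under regularity assumptions, average-case optimal coefficients approach those of Polyak's momentum method [14], [16]. We find a different limit for a moving objective.

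The fourth concerns prescribed coefficients. Madden, Becker, and Dall'Anese [11] gave worst-case tracking bounds for first-order methods. Jin, Zheng, and Guo [10] analyzed tracking by momentum LMS. Mohammadi, Razaviyayn, and Jovanović [12] proved tradeoffs between speed and noise amplification for momentum methods. These results do not describe the feedback from the line search to the coefficients.

### B. Outline of the Study

Section II introduces the tracking model, an error measure called the *lag*, and the factors $\kappa_1,\kappa_2\ge1$. Section III defines the algorithms. Section IV states the results, which are summarized below up to absolute constants.

| Method | Lag |
|---|---|
| Gradient descent, best constant gain | $\kappa_1\kappa_2$ |
| Momentum, best constant coefficients | $\sqrt{\kappa_1\kappa_2}$ |
| Hestenes–Stiefel conjugate directions (Theorem 1) | $\kappa_1+\kappa_2$ |
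| Any direction coefficient with exact line search (Theorem 3) | at least $\kappa_2^{2/3}$ |
| Momentum calibrated by line search (Theorem 4) | $\sqrt{\kappa_1\kappa_2}$ |

The first two rows are standard linear calculations. The main new tools are an increasing entropy for the perturbed conjugate direction recursion and a determinant inequality valid for arbitrary coefficients. Theorem 5 treats the nonquadratic PCA objective. Section V gives examples, and Section VI states the limits of the analysis. The proofs are in the Appendix.

## II. Derivation of the Tracking Model

For the first principal component, the objective used in [4] is

$$J(w;A)=-2w^TAw+(w^TAw)(w^Tw). \tag{1}$$

Let $A$ have eigenvalues $\sigma_1>\sigma_2\ge\cdots\ge\sigma_n$ and unit principal eigenvector $\phi_1$. The Hessian of $J/2$ at $\phi_1$ is

$$H=\sigma_1I-A+4\sigma_1\phi_1\phi_1^T. \tag{2}$$

When $A$ is replaced by a running average $A_k$, the Hessian converges, while each update shifts the gradient by a nearly independent vector of order $1/k$. Rescaling by $k$ leads to a quadratic whose minimizer performs a random walk:

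$$f_k(w)=\tfrac12(w-w_k^*)^TH(w-w_k^*),\qquad \xi_k=H(w_k^*-w_{k-1}^*). \tag{3}$$

We study (3) for general positive definite $H$, and justify the reduction in Theorem 5. The residual of the iterate $w_k$ is $r_k=-\nabla f_k(w_k)$. For vectors $x,y$, the spectral measure $[x,y]$ is defined by

$$\int p(\lambda)\,d[x,y]=x^Tp(H)y\qquad\text{for all polynomials }p.$$

Limits are taken as $n\to\infty$.

*Assumption A1:* All eigenvalues of $H$ are within $o(1)$ of a fixed compact set $K\subset(0,\infty)$. We write $L=\max K$.

*Assumption A2:* The $\xi_k$ are independent and identically distributed, with mean zero and covariance $\Gamma$, where $\operatorname{tr}\Gamma=1$ and $\|\Gamma\|\to0$. The measure $[\xi_k,\xi_k]$ converges weakly, in probability, to a probability measure $\gamma$ that is not a point mass. The initial residual is independent of the $\xi_k$ and has bounded second moment.

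*Assumption A3:* The support of $\gamma$ contains $L$.

The trace condition fixes the scale, and $\|\Gamma\|\to0$ says that the disturbance is spread over many directions. For Gaussian disturbances, the convergence in A2 follows from that of the mean measures. Assumption A3 excludes large outlying eigenvalues and is used only where stated.

Define

$$h=\int\frac{d\gamma}{\lambda},\qquad h_2=\int\frac{d\gamma}{\lambda^2},\qquad \kappa_1=Lh,\qquad \kappa_2=\frac{h_2}{h^2},\qquad \kappa=\kappa_1\kappa_2. \tag{4}$$

Both factors are at least one, and $\kappa\le L/\min K$. The *lag* is

$$T_k=F_k/h,\qquad F_k=r_k^TH^{-1}r_k=2f_k(w_k). \tag{5}$$

An exact minimizer that is $j$ updates old has limiting lag $j$.

To describe the steady state, we observe the algorithm at an independent time $\tau$, uniform on $\{1,\ldots,N\}$. The horizon $N=N(n)$ may tend to infinity at any rate.

### A. Relation to Adaptive Filtering

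In least-squares filtering with independent measurement noise, $\Gamma$ is proportional to $H$. Then $\kappa_1$ is the ratio of the largest eigenvalue to the arithmetic mean of the eigenvalues, and $\kappa_2$ is the ratio of their arithmetic mean to their harmonic mean.

## III. Adaptive Algorithms

All methods below start with $d_0=r_0$ and have the form

$$w_{k+1}=w_k+\alpha_kd_k,\qquad r_{k+1}=r_k-\alpha_kHd_k+\xi_{k+1},\qquad d_{k+1}=r_{k+1}+\beta_{k+1}d_k. \tag{6}$$

### A. Gradient Descent and Momentum

For constants $\alpha>0$ and $|\beta|<1$, define the effective gain and the stability boundary by

$$g=\frac{\alpha}{1-\beta},\qquad b=\frac{2(1+\beta)}{\alpha}. \tag{7}$$

The recursion is stable when all eigenvalues lie below $b$. Let $X,Z,W$ be the limiting steady-state means of $[r_k,r_k]$, $[r_k,d_k]$, and $[d_k,d_k]$. By (6),

$$2\alpha\lambda Z=\alpha^2\lambda^2W+\gamma,\qquad Z=X+\beta(Z-\alpha\lambda W),\qquad W-2Z+X=\beta^2W. \tag{8}$$

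Eliminating $Z$ and writing $Q=\alpha^2\lambda W$ gives

$$(b-\lambda)Q=\frac{gb}{2}\gamma,\qquad X=\frac{\gamma}{2g\lambda}+\frac b4Q. \tag{9}$$

For $b>L$, the mean lag is therefore

$$T(g,b)=\frac{h_2}{2gh}+\frac{gb}{8h}\int\frac{b}{\lambda(b-\lambda)}\,d\gamma. \tag{10}$$

The second term is at least $gL/8$, and it is at most $gb/4$ when $b\ge2L$. Gradient descent is the case $gb=2$. Taking $b=2L$ for the upper bounds, we find that the best constant coefficients give

$$\frac\kappa4\le T_{\rm gradient}\le\frac{\kappa+1}{2},\qquad \frac{\sqrt\kappa}{2}\le T_{\rm momentum}\le\sqrt\kappa. \tag{11}$$

### B. Steepest Descent Method

Exact line search on the updated objective gives

$$\alpha_k=\frac{(r_k+\xi_{k+1})^Td_k}{d_k^THd_k},\qquad\text{so that}\qquad r_{k+1}^Td_k=0. \tag{12}$$

Steepest descent uses (12) with $\beta_k=0$.

### C. Conjugate Direction Method

The Hestenes–Stiefel (HS) formula is the one used in the experiments of [4]. We evaluate its gradient difference on the current objective, as in [4, (20) and (27)]. With $\Delta=\nabla f_{k+1}(w_{k+1})-\nabla f_{k+1}(w_k)$, it reads

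$$\beta_{k+1}=-\frac{r_{k+1}^T\Delta}{d_k^T\Delta}=-\frac{r_{k+1}^THd_k}{d_k^THd_k}. \tag{13}$$

The HS method consists of (6), (12), and (13). A zero step is interpreted by continuity. If $d_k=0$, we set $\alpha_k=\beta_{k+1}=0$.

More generally, a *line search method* is (6) with (12), where $\beta_k$ is any function of $H$, the history through time $k$, and independent randomness. This includes the Polak–Ribière, Fletcher–Reeves, and Powell formulas, with stored or recomputed gradients and arbitrary restarts.

### D. Calibrated Momentum Method

Run the HS method through time $\tau$ and put $x=w_\tau-w_0$. Compute

$$\hat b=\frac{2(1+\beta_\tau)}{\alpha_\tau},\qquad \hat\kappa=\hat b\,\frac{x^Tx}{x^THx},\qquad \hat\beta=\frac{\sqrt{\hat\kappa}-1}{\sqrt{\hat\kappa}+1},\qquad \hat\alpha=\frac{1+\hat\beta}{\hat b}. \tag{14}$$

Then continue (6) with the constants $\hat\alpha,\hat\beta$. The product $Hx$ costs one gradient difference. No spectral information is supplied to the method.

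## IV. Convergence Analysis

### A. Steady State of the Conjugate Direction Method

Let

$$b_0=\min\Big\{b\ge\max\operatorname{supp}\gamma:\ \int\frac{\lambda}{b-\lambda}\,d\gamma\le1\Big\}, \tag{15}$$

where an atom at $b$ makes the integral infinite. Note that $b_0\le2\max\operatorname{supp}\gamma$. Define the triple

$$P(b)=\left(\frac{4h}{hb+2},\ \ \frac{hb-2}{hb+2},\ \ \frac{hb+2}{8}+\frac{\kappa_2}{2}\right). \tag{16}$$

*Theorem 1:* Under A1–A3, the HS method satisfies

$$(\alpha_\tau,\beta_\tau,T_\tau)\to P(b_0)\qquad\text{in probability.}$$

The mean lag converges to the third coordinate of $P(b_0)$. In particular,

$$\frac{\kappa_1}{8}+\frac{\kappa_2}{2}+\frac14\ \le\ \lim E\,T_\tau\ \le\ \frac{\kappa_1}{4}+\frac{\kappa_2}{2}+\frac14. \tag{17}$$

Under A1 and A2 alone, the distance from $(\alpha_\tau,\beta_\tau,T_\tau)$ to the set $\{P(b_0)\}\cup\{P(b):b\in K,\ b>b_0\}$ tends to zero in probability.

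*Proof:* See Appendices A and B.

The effective gain selected by the method is exactly $g=h$. By (10), a gain of order $h\sqrt{\kappa_2/\kappa_1}$ would be best. The method thus has too little momentum when $\kappa_2\gg\kappa_1$ and too much when $\kappa_1\gg\kappa_2$. Its improvement over tuned gradient descent has order $\min(\kappa_1,\kappa_2)$.

### B. Limits of Exact Line Search

*Theorem 2:* Under A1 and A2, steepest descent satisfies

$$\liminf E\,T_\tau\ge\frac{\operatorname{Var}(\gamma)}{2L^2}\,\kappa.$$

*Proof:* See Appendix C.

One might hope that a different formula for $\beta_k$, or well-timed restarts, would always recover the order $\sqrt\kappa$. The next theorem excludes this, since $\kappa_2$ can be comparable to $\kappa$.

*Theorem 3:* Under A1 and A2, every line search method satisfies

$$\liminf E\,T_\tau\ge(\kappa_2/42)^{2/3}.$$

*Proof:* See Appendix D.

Automatic gains and acceleration are nevertheless compatible if the line search is eventually switched off.

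*Theorem 4:* Under A1–A3, the coefficients (14) converge in probability to constants that give a stable momentum method with steady-state lag at most $\sqrt{2\kappa}$.

*Proof:* See Appendix E.

### C. Application to Adaptive PCA

*Assumption A4:* The samples are independent copies of $\sqrt{\sigma_1}\,\zeta\phi_1+x^\perp$. The scalar $\zeta$ has a fixed law with $E\zeta^2=1$. The vector $x^\perp$ is independent of $\zeta$, centered Gaussian, and orthogonal to $\phi_1$, with covariance eigenvalues $\sigma_2,\ldots,\sigma_n$. The value $\sigma_1$ is fixed. The empirical law of the other eigenvalues converges to a law $\nu$, compactly supported in $(0,\sigma_1)$ and not a point mass, and all of them are within $o(1)$ of its support. Each update uses $B$ new samples, where either $|\zeta|=1$ and $B\ge1$ is arbitrary, or $B\to\infty$ at any rate.

This covers a constant-modulus principal component with one sample per update, and Gaussian data with slowly growing blocks.

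Let $A_k$ be the average of the first $kB$ outer products, and put $f_k=J(\cdot\,;A_k)/2$. Run the HS method on $f_k$, using the first expression in (13). Confine the line search to a small fixed ball about $\phi_1$, which selects the local root of the cubic equation in [4].

Let $\gamma$ be the image of the probability measure proportional to $\sigma\,d\nu(\sigma)$ under $\sigma\mapsto\sigma_1-\sigma$. Define

$$T_k=\frac{k^2}{s_n^2h}\Big(J(w_k;A_k)-\min_wJ(w;A_k)\Big),\qquad s_n^2=\frac{\sigma_1}{B}\sum_{j\ge2}\sigma_j. \tag{18}$$

To leading order, $T_k/k$ is the optimization error divided by the mean statistical error of batch PCA.

*Theorem 5:* Let A4 hold. There is an $\varepsilon>0$, independent of $n$, with the following property. Start the method at time $k_0$, within $\varepsilon$ of $\phi_1$, with $d_{k_0}=r_{k_0}$. Let $\tau$ be uniform on $\{k_0+1,\ldots,k_0+N\}$. As first $N$, then $k_0$, and then $n$ tend to infinity, the distance from $(\alpha_\tau,\beta_\tau,T_\tau)$ to

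$$\{P(b_0),\ P(4\sigma_1)\}$$

tends to zero in probability. In the same iterated limit, the bound of Theorem 3 holds for every rule for $\beta_k$.

*Proof:* See Appendix F.

The second possible value comes from the radial eigenvalue of (2). In both cases the effective gain is $h$, and the lag lies between $\kappa_2/2$ and $\kappa_2/2+\sigma_1h/2+1/4$.

## V. Examples

### A. A Spectrum with Two Scales

Let $\gamma$ put mass $\delta^s/2$ at $\delta$, where $0\le s\le1$, and spread the remaining mass uniformly on $[1/2,1]$. As $\delta\to0$,

$$\kappa_1\asymp\delta^{s-1},\qquad \kappa_2\asymp\delta^{-s}.$$

Gradient descent and steepest descent have lag of order at least $\delta^{-1}$. Calibrated momentum has lag of order $\delta^{-1/2}$. The HS method has lag of order

$$\delta^{-\max(s,\,1-s)}.$$

Every exponent from $1/2$ to $1$ thus occurs at the same condition number. At $s=1$, every line search method has lag of order at least $\delta^{-2/3}$.

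### B. A Principal Eigenvalue Close to the Bulk

Suppose that $\nu$ has a density vanishing like a square root at its upper edge, and that $\sigma_1$ exceeds this edge by $\delta$. Then $\kappa_1\asymp1$ and $\kappa_2\asymp\delta^{-1/2}$.

The HS lag has order $\delta^{-1/2}$, the same as tuned gradient descent. Every line search method has lag of order at least $\delta^{-1/3}$. Tuned momentum attains order $\delta^{-1/4}$ in the model (3).

## VI. Concluding Remarks

On a moving objective, the conjugate direction method tunes its momentum to the disturbance. Formula (16) says exactly how much this helps. Exact line search can itself prevent full acceleration, although it supplies the measurements needed to achieve it.

The results take $n\to\infty$ at a fixed limiting spectrum. They make no claim about fixed dimension with growing condition number. Theorem 5 is local and concerns the first eigenvector. It leaves open which of its two limits is selected, and it does not cover Gaussian data with one sample per update, where the disturbance has a random amplitude. We also do not know whether the exponent $2/3$ is optimal.

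## Appendix

### A. The Limiting Recursion

For a line search method, put $e_k=d_k/\|d_k\|$, with $e_k=0$ if $d_k=0$. Whenever $d_k\ne0$, we can write (6) as

$$r_{k+1}=r_k-\ell_kHe_k+\xi_{k+1},\qquad e_k=a_ke_{k-1}+c_kr_k,\qquad c_k\ge0. \tag{A.1}$$

*Lemma 1:* Suppose that $\|r_\tau\|$ is tight. Shift time by $\tau$. Every subsequence has a further subsequence along which the coefficients in (A.1) and all pairwise spectral measures converge jointly in law. The limit is stationary in $k\in\mathbb Z$. It is realized by vectors in a Hilbert space with a self-adjoint operator $H$ whose spectrum lies in $K$. These vectors satisfy (A.1) and

$$\|e_k\|=1,\qquad \langle r_{k+1},e_k\rangle=0,\qquad [\xi_k,\xi_k]=\gamma,\qquad [\xi_k,x]=0 \tag{A.2}$$

for $x=r_j,e_j,\xi_j$ with $j<k$.

*Proof:* The laws of $\tau$ and $\tau+k$ differ by at most $|k|/N$ in total variation. This gives tightness of each shifted residual and stationarity of any limit.

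If $x$ is determined before time $k$ and has tight norm, then $x^Tp(H)\xi_k$ has conditional mean zero and variance at most $\|\Gamma\|\,\|p(H)x\|^2$. It therefore tends to zero in probability.

By (12), $\ell_k$ is tight. It follows that

$$\|r_{k+1}\|^2=\|r_k-\ell_kHe_k\|^2+1+o_P(1).$$

Since $r_k\perp d_{k-1}$, we have $\|d_k\|\ge\|r_k\|$. Thus $d_k\ne0$ with probability tending to one, and then $a_k^2+c_k^2\|r_k\|^2=1$. All coefficients are therefore tight.

The spectral measures have tight total variation on a fixed compact interval, so Prokhorov's theorem gives subsequential limits. These define a positive semidefinite form on formal combinations of the vectors with polynomial coefficients. Take its Hilbert completion, with $H$ acting as multiplication by $\lambda$. The stated relations pass to the limit by continuity. ∎

The proof is unchanged if the recursions hold only up to $o_P(1)$ errors.

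In the limit, write

$$y_k=r_k-\ell_kHe_k,\qquad R_k=\|r_k\|^2,\qquad Y_k=\|y_k\|^2,\qquad t_k=\ell_k^2\langle e_k,He_k\rangle.$$

Equation (A.2) gives $\ell_k=c_kR_k/\langle e_k,He_k\rangle\ge0$ and

$$R_{k+1}=Y_k+1,\qquad F_{k+1}=F_k-t_k+h. \tag{A.3}$$

We also use an inner product at each spectral value. Let $\langle x,y\rangle_\lambda$ be the density, with respect to $\gamma$, of the absolutely continuous part of $[x,y]$. Ratios over dyadic intervals give a jointly measurable version. For $\gamma$-almost every $\lambda$, this form is positive semidefinite, $H$ acts in it as $\lambda$, and $\xi_k$ is a unit vector orthogonal to all earlier vectors. Moreover, for $p\ge0$,

$$\int p(\lambda)\|x\|_\lambda^2\,d\gamma\le\langle x,p(H)x\rangle. \tag{A.4}$$

*Lemma 2:* For the HS and steepest descent methods, $F_\tau$ is uniformly integrable. In every limit, $F_k$ is bounded by a deterministic constant and $c_k>0$. Hence $\alpha_k$, $\beta_k$, and the spectral measures of $d_k$ also converge along the subsequence.

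*Proof:* Both methods satisfy

$$r_k^Td_k=\|r_k\|^2,\qquad d_k^THd_k\le r_k^THr_k. \tag{A.5}$$

For HS, the inequality holds because $d_k$ is an $H$-orthogonal projection of $r_k$. Thus $\|d_k\|\le C\|r_k\|$, which keeps $c_k$ positive in the limit.

Without the disturbance, the step $\|r_k\|^2/(d_k^THd_k)$ would multiply $F_k$ by at most $q^2$, where $q<1$ depends only on $K$. Comparing the line search with this step gives

$$F_{k+1}^{1/2}\le qF_k^{1/2}+C\|\xi_{k+1}\|.$$

The variables $\|\xi_k\|^2$ have mean one and converge to one in probability, so they are uniformly integrable. Iterating the last inequality proves the first claim.

In the limit, $F_{k+1}\le q^2F_k+h$. Iterating from the remote past gives $F_k\le h/(1-q^2)$. ∎

### B. Proof of Theorem 1

Work with any limit from Lemma 1.

*Step 1: Scalar identities.* The line search gives $y_k\perp d_k$. Conjugacy and $r_k\perp d_{k-1}$ give $y_k\perp d_{k-1}$, and hence $y_k\perp r_k$. Since $\alpha_kHd_k=r_k-y_k$, formula (13) becomes $\beta_{k+1}=Y_k/R_k$.

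Put

$$u_k=d_k/R_k,\qquad U_k=\|u_k\|^2,\qquad \theta_k=1-1/R_k.$$

Then $\langle r_k,u_k\rangle=1$, and (A.3) yields

$$r_k-y_k=t_kHu_k,\qquad u_k=\theta_ku_{k-1}+(1-\theta_k)r_k,\qquad U_k=\theta_k^2U_{k-1}+1-\theta_k. \tag{A.6}$$

The vector $y_k$ has the orthogonal component $(I-\alpha_kH)\xi_k$. Therefore

$$Y_k\ge\min_\alpha\int(1-\alpha\lambda)^2\,d\gamma>0.$$

Together with Lemma 2, this bounds $\theta_k$ away from zero and one, and $U_k$ away from zero and infinity.

*Step 2: An increasing entropy.* Let $D_k(\lambda)$ be the Gram determinant of $(r_k,u_k)$ in $\langle\cdot,\cdot\rangle_\lambda$. Replacing $r_k$ by $y_k$ leaves it unchanged. Adding $\xi_{k+1}$ increases it by $\|u_k\|_\lambda^2$. Updating $u_k$ multiplies it by $\theta_{k+1}^2$. Thus

$$D_{k+1}=\theta_{k+1}^2\big(D_k+\|u_k\|_\lambda^2\big). \tag{A.7}$$

Define

$$\mathcal E_k=\int\log\frac{D_k}{\theta_k^2}\,d\gamma+\theta_k-\Phi(U_{k-1}),\qquad \Phi(x)=2\log x+\frac1x.$$

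This quantity is bounded. Indeed, $\|u_k\|_\lambda\ge1-\theta_k$, so (A.7) bounds $D_k$ away from zero. Also, (A.4) and Jensen's inequality give $\int\log D_k\,d\gamma\le\log(R_kU_k)$.

We claim that $\mathcal E_{k+1}\ge\mathcal E_k$. Put

$$v_k(\lambda)=\frac{D_k(\lambda)}{\|u_k\|_\lambda^2}=\min_c\|r_k-cu_k\|_\lambda^2.$$

Let $z_k$ be the component of $r_k$ orthogonal to $u_k$ and $Hu_k$ in the Hilbert space, and let $\delta_k=\|z_k\|^2$. Since $H$ acts as a scalar at each $\lambda$,

$$v_k(\lambda)\le\|z_k\|_\lambda^2,\qquad\text{and so}\qquad \int v_k\,d\gamma\le\delta_k. \tag{A.8}$$

The Gram determinant of $(r_k,y_k,u_k)$ is $Y_k(R_kU_k-1)$. That of $(u_k,r_k-y_k)$ is $U_k(R_k+Y_k)-1$. Their ratio is $\delta_k$. Using (A.6),

$$1+\frac1{\delta_k}=1+\frac1{Y_k}+\frac{U_k}{R_kU_k-1}=\frac1{\theta_{k+1}}+\frac{(1-\theta_k)U_k}{\theta_k^2U_{k-1}}. \tag{A.9}$$

The function $x\mapsto\log(1+1/x)$ is strictly convex and strictly decreasing. By (A.7)–(A.9), the increment of the integral in $\mathcal E_k$ is

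$$\begin{aligned}
\log\theta_k^2+\int\log\Big(1+\frac1{v_k}\Big)d\gamma
&\ge\log\Big(\theta_k\,\frac{\theta_k}{\theta_{k+1}}+(1-\theta_k)\frac{U_k}{U_{k-1}}\Big)\\
&\ge\theta_k\log\frac{\theta_k}{\theta_{k+1}}+(1-\theta_k)\log\frac{U_k}{U_{k-1}}.
\end{aligned}\tag{A.10}$$

The first term in the last line is at least $\theta_k-\theta_{k+1}$, with equality only if $\theta_k=\theta_{k+1}$. For the second,

$$(1-\theta_k)\log\frac{U_k}{U_{k-1}}-\Phi(U_k)+\Phi(U_{k-1})=\int_{U_{k-1}}^{U_k}\frac{1-(1+\theta_k)x}{x^2}\,dx.$$

By (A.6), $U_k$ lies between $U_{k-1}$ and $1/(1+\theta_k)$. The integral is therefore nonnegative, and it vanishes only if $U_k=U_{k-1}$. This proves the claim.

*Step 3: The coefficients are constant.* A bounded, stationary, nondecreasing sequence is almost surely constant. All the inequalities used to prove the claim are therefore equalities. For some possibly random $\theta$, all $k$, and almost every $\lambda$,

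$$\theta_k=\theta,\qquad U_k=\frac1{1+\theta},\qquad v_k(\lambda)=\delta_k=\frac{\theta^2}{1-\theta^2}.$$

Equality in (A.8) gives $\|z_k\|_\lambda^2=v_k$ and $\langle z_k,u_k\rangle_\lambda=0$. By (A.7), $D_k(\lambda)$ is independent of $k$, and hence so is $\|u_k\|_\lambda^2$.

Taking inner products with $u_k$ and $r_k-y_k$ verifies that

$$z_k=r_k-u_k-\frac{\theta}{1+\theta}(r_k-y_k).$$

With $\omega_k=t_k(1-\theta)/(1+\theta)$, equation (A.6) now gives

$$u_{k+1}=(I-\omega_kH)u_k+(1-\theta)(z_k+\xi_{k+1}).$$

The two terms are orthogonal at almost every $\lambda$, so

$$\big(1-(1-\omega_k\lambda)^2\big)\|u_k\|_\lambda^2=\frac{1-\theta}{1+\theta}.$$

Thus $|1-\omega_k\lambda|=|1-\omega_{k+1}\lambda|$ almost everywhere. If $\omega_k\ne\omega_{k+1}$, this can hold at only one positive $\lambda$. Since $\gamma$ is not a point mass, $t_k$ is constant.

By (A.3) and boundedness, $t_k=h$ and $F_k$ is constant. Consequently

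$$\beta_k=\theta,\qquad \alpha_k=(1-\theta)h,\qquad g=h.$$

With $b$ as in (7), these are the first two coordinates of $P(b)$.

*Step 4: Identification of the limit.* Fix a realization. Take a weak limit point of the time averages of $[r_k,r_k]$, $[r_k,d_k]$, and $[d_k,d_k]$. It satisfies (8), and hence (9). The constancy of $t_k$ and $U_k$ gives

$$Q(K)=h,\qquad \int\frac{dQ}{\lambda}=\frac{h^2}{1+\theta}.$$

The second identity in (9) now yields

$$T_k=\frac{h_2}{2h^2}+\frac{bh}{4(1+\theta)}=\frac{\kappa_2}{2}+\frac{hb+2}{8}.$$

Because $Q\ge0$, the first identity in (9) implies $\gamma([b,\infty))=0$ and $Q((b,\infty))=0$. Computing the mass of $Q$ then gives

$$\int\frac{\lambda}{b-\lambda}\,d\gamma=1-\frac{2Q(\{b\})}{h}.$$

Thus $b\ge b_0$. If $b>b_0$, the integral is less than one, so $Q(\{b\})>0$ and $b\in K$.

Under A3 we have $L\le b_0\le2L$, which forces $b=b_0$. Since the subsequence was arbitrary, the claims of convergence in probability follow. Lemma 2 gives convergence of the mean, and hence (17). ∎

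### C. Proof of Theorem 2

We adapt Akaike's variance monotonicity argument [1]. In a limit from Lemma 1, the probability measure $[r_k,r_k]/R_k$ has mean $1/\alpha_k$ and variance

$$V_k=\frac{Y_k}{\alpha_k^2R_k}\le\frac{L}{\alpha_k}.$$

The vector $y_{k+1}$ is the orthogonal sum of $(I-\alpha_{k+1}H)y_k$ and $(I-\alpha_{k+1}H)\xi_{k+1}$. The first has inner product $\alpha_{k+1}Y_k/\alpha_k$ with $r_k$, so its squared norm is at least $\alpha_{k+1}^2Y_kV_k$. The second has squared norm at least $\alpha_{k+1}^2\operatorname{Var}(\gamma)$. Hence

$$V_{k+1}\ge\frac{Y_kV_k+\operatorname{Var}(\gamma)}{Y_k+1}.$$

Since $Y_k$ is bounded, iteration from the remote past gives $V_k\ge\operatorname{Var}(\gamma)$. Thus $\alpha_k\le\bar\alpha:=L/\operatorname{Var}(\gamma)$, and

$$\|r_{k+1}\|_\lambda^2\ge(1-2\bar\alpha\lambda)_+\|r_k\|_\lambda^2+1.$$

A second iteration gives $\|r_k\|_\lambda^2\ge1/(2\bar\alpha\lambda)$. By (A.4), $F_k\ge h_2/(2\bar\alpha)$. Fatou's lemma completes the proof. ∎

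### D. Proof of Theorem 3

We may assume that the lower limit is finite. Apply Lemma 1 along a subsequence attaining it. Let $T=E\,F_0/h$ in the limit. By Fatou's lemma, $T$ is finite and it suffices to bound it below. Stationarity and (A.3) give $E\,t_0=h$.

Define

$$m_k=\sum_{j\le k}c_j|a_{j+1}\cdots a_k|,\qquad \bar g=E[\ell_0m_0].$$

We show that a small lag requires $\bar g$ to be large, while the line search limits its size.

*Step 1: Upper bound on $\bar g$.* Fix $\lambda$ outside a null set. Write $X_k=\|r_k\|_\lambda^2\ge1$ and $W_k=\|e_k\|_\lambda^2$. Let $G_k$ be the Gram determinant of $(r_{k+1},e_k)$ at $\lambda$. The calculation leading to (A.7) gives

$$G_k=a_k^2G_{k-1}+W_k,\qquad G_k\le(X_k+1)W_k\le2X_kW_k,\qquad G_{k-1}\le X_kW_{k-1}.$$

Put $p_k=W_k/\sqrt{G_k}$, with $0/0=0$. The triangle inequality applied to $c_kr_k=e_k-a_ke_{k-1}$ gives

$$c_k\le\sqrt{W_k/X_k}+|a_k|\sqrt{W_{k-1}/X_k}\le\sqrt2\,p_k+|a_k|p_{k-1}.$$

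Also, $p_k\le2(\sqrt{G_k}-|a_k|\sqrt{G_{k-1}})$. Telescoping yields

$$\sum_{j\le k}p_j|a_{j+1}\cdots a_k|\le2\sqrt{G_k}.$$

Therefore

$$m_k\le2(1+\sqrt2)\sqrt{G_k}\le7\,\|r_k\|_\lambda\|e_k\|_\lambda. \tag{A.11}$$

The left side does not depend on $\lambda$. Multiply by $\ell_k$ and integrate against $\gamma$. The Cauchy–Schwarz inequality, with weights $1/\lambda$ and $\lambda$, and (A.4) give $\ell_km_k\le7\sqrt{F_kt_k}$. Hence

$$\bar g\le7h\sqrt T. \tag{A.12}$$

*Step 2: Lower bound on the lag.* Fix $j$, and put $\pi_i=\langle r_i,\xi_j\rangle_\lambda$ for $i\ge j$. Then $\pi_j=1$, and (A.1) implies

$$|\pi_{i+1}-\pi_i|\le\lambda\ell_im_i\max_{j\le i'\le i}|\pi_{i'}|.$$

Let $S_{jk}=\lambda\sum_{i=j}^{k-1}\ell_im_i$. If $S_{jk}\le1/2$, summing this inequality shows that $|\pi_i|\le2$ up to time $k$, and then that $|\pi_k-1|\le2S_{jk}$. In all cases, $|\pi_k|\ge(1-2S_{jk})_+$.

Bessel's inequality gives $X_k\ge\sum_{j\le k}(1-2S_{jk})_+^2$. By Jensen's inequality, the mean of this sum is at least

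$$\sum_{i\ge0}(1-2\lambda\bar g\,i)_+^2\ge\frac1{6\lambda\bar g}.$$

By (A.4), $hT\ge h_2/(6\bar g)$. Combining this with (A.12) gives $T^{3/2}\ge\kappa_2/42$. ∎

### E. Proof of Theorem 4

Theorem 1 gives $\hat b\to b_0$. By (6),

$$Hx=\xi_1+\cdots+\xi_\tau+r_0-r_\tau.$$

The last two terms are negligible after division by $\sqrt\tau$. For $j=1,2$, consider $\tau^{-1}\sum_{i,i'\le\tau}\xi_i^TH^{-j}\xi_{i'}$. By uniform integrability, its diagonal part converges in mean to $\int\lambda^{-j}d\gamma$. Its off-diagonal part has mean zero and variance $O(\operatorname{tr}\Gamma^2)=o(1)$. Hence

$$\hat\kappa\to\kappa':=b_0h_2/h\le2\kappa.$$

The limiting coefficients have stability boundary $2b_0\ge2L$ and effective gain $\sqrt{\kappa'}/b_0$. Each term of (10) is then at most $\sqrt{\kappa'}/2$. ∎

### F. Proof of Theorem 5

Constants in this proof depend only on $\sigma_1$ and $\nu$. Let $\hat A_k$ be the average outer product in block $k$, and set

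$$\xi_k=s_n^{-1}(I-\phi_1\phi_1^T)\hat A_k\phi_1.$$

Given the values of $\zeta$, this vector is centered Gaussian. Its covariance is that of $x^\perp$, normalized to have trace one, times the block average of $\zeta^2$. This average tends to one by A4. Thus the disturbances satisfy A2 with the stated $\gamma$. The matrix (2) satisfies A1 with $K=\operatorname{supp}\gamma\cup\{4\sigma_1\}$.

*Step 1: Local stability.* Choose $\rho>0$ so that $H/2\preceq\nabla^2f_k(w)\preceq2H$ whenever $\|w-\phi_1\|\le\rho$ and $\|A_k-A\|\le\rho$. Confine the line search to the ball of radius $\rho$ about $\phi_1$. For small $\varepsilon$, let

$$\Omega=\{\|A_k-A\|\le\varepsilon\text{ for all }k\ge k_0\}.$$

For fixed $n$, its probability tends to one as $k_0\to\infty$. On $\Omega$, the minimizer $w_k^*$ in the ball is a unit principal eigenvector of $A_k$, and it lies within $C\varepsilon$ of $\phi_1$. Put $M_k^2=f_k(w_k)-f_k(w_k^*)$.

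Suppose that $M_k$ is small, so that $w_k$ is interior. For $k>k_0$, we have $r_k\perp d_{k-1}$ and $d_k^T\bar H_kd_{k-1}=0$, where $\bar H_k$ is the mean Hessian of $f_k$ along the preceding step. As in (A.5),

$$r_k^Td_k=\|r_k\|^2,\qquad \|d_k\|\le C\|r_k\|,$$

and these relations also hold at $k_0$. For a small constant $c$, the point $w'=w_k+cd_k$ therefore lies in the ball and satisfies $f_k(w')-f_k(w_k^*)\le q^2M_k^2$, with $1/2\le q<1$.

Let $\epsilon_{k+1}$ be the maximum of $\|\nabla f_{k+1}-\nabla f_k\|$ on the triangle with vertices $w'$, $w_k^*$, and $w_{k+1}^*$. Strong convexity gives $\|w'-w_{k+1}^*\|\le C(M_k+\epsilon_{k+1})$. Comparing the line search with $w'$, we obtain

$$M_{k+1}^2\le q^2M_k^2+C\epsilon_{k+1}(M_k+\epsilon_{k+1}),\qquad\text{so}\qquad M_{k+1}\le qM_k+C'\epsilon_{k+1}. \tag{A.13}$$

Since $\epsilon_{k+1}\le C\|A_{k+1}-A_k\|$, induction keeps the iterates interior when $\varepsilon$ is small. It also gives $w_k\to\phi_1$ almost surely on $\Omega$.

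*Step 2: Reduction to the tracking model.* The gradient of (1) is linear in $A$, and $A_{k+1}-A_k=(\hat A_{k+1}-A_k)/(k+1)$. Therefore, in the ball,

$$(k+1)(\nabla f_k-\nabla f_{k+1})(w)=s_n\xi_{k+1}+O\Big(\big(\|w-\phi_1\|+\|A_k-A\|\big)\big(1+\|\hat A_{k+1}\|\big)\Big). \tag{A.14}$$

For fixed $n$, the variables $\|\hat A_k\|$ are identically distributed and integrable. Hence $\limsup_kE[k\epsilon_k\mathbf 1_\Omega]\le s_n$, and (A.13) gives

$$\limsup_kE[kM_k\mathbf 1_\Omega]\le Cs_n.$$

The rescaled residuals $kr_k/s_n$ are thus tight in the stated iterated limit.

We have the exact identity

$$r_{k+1}=r_k+(\nabla f_k-\nabla f_{k+1})(w_k)-\bar H_{k+1}(w_{k+1}-w_k).$$

Since $\bar H_k\to H$, it follows from (A.14) that $kr_k/s_n$ and $kd_k/s_n$ satisfy (6), (12), and (13) up to $o_P(1)$ errors. Taylor's theorem identifies (18) with the rescaled lag (5) to the same accuracy.

Lemma 1 and Appendix B now apply along any sequence in which $k_0$ and $N$ grow sufficiently fast. A failure of the iterated limit would supply such a sequence contradicting their conclusion. The only point of $K$ above $b_0$ is $4\sigma_1$, which proves the first assertion.

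For an arbitrary rule for $\beta_k$, a bounded mean lag itself makes $\tau M_\tau/s_n$ tight. The iterates near time $\tau$ are then interior with probability tending to one. The same linearization gives the limit of Lemma 1, and Appendix D applies. ∎

## References

[1] H. Akaike, "On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method," *Ann. Inst. Statist. Math.*, vol. 11, pp. 1–16, 1959.

[2] G. K. Boray and M. D. Srinath, "Conjugate gradient techniques for adaptive filtering," *IEEE Trans. Circuits Syst. I*, vol. 39, pp. 1–10, 1992.

[3] P. S. Chang and A. N. Willson, Jr., "Analysis of conjugate gradient algorithms for adaptive filtering," *IEEE Trans. Signal Processing*, vol. 48, pp. 409–418, 2000.

[4] C. Chatterjee, Z. Kang, and V. P. Roychowdhury, "Algorithms for accelerated convergence of adaptive PCA," *IEEE Trans. Neural Networks*, vol. 11, pp. 338–355, 2000.

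[5] H. Crowder and P. Wolfe, "Linear convergence of the conjugate gradient method," *IBM J. Res. Develop.*, vol. 16, pp. 431–433, 1972.

[6] S. Das Gupta, R. M. Freund, X. A. Sun, and A. Taylor, "Nonlinear conjugate gradient methods: Worst-case convergence rates via computer-assisted analyses," arXiv:2301.01530, 2023.

[7] Z. Fu and E. M. Dowling, "Conjugate gradient eigenstructure tracking for adaptive spectral estimation," *IEEE Trans. Signal Processing*, vol. 43, pp. 1151–1160, 1995.

[8] A. Greenbaum, "Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences," *Linear Algebra Appl.*, vol. 113, pp. 7–63, 1989.

[9] M. R. Hestenes and E. Stiefel, "Methods of conjugate gradients for solving linear systems," *J. Res. Nat. Bur. Standards*, vol. 49, pp. 409–436, 1952.

[10] Y. Jin, X. Zheng, and L. Guo, "Momentum LMS theory beyond stationarity: Stability, tracking, and regret," arXiv:2602.11995, 2026.

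[11] L. Madden, S. Becker, and E. Dall'Anese, "Bounds for the tracking error of first-order online optimization methods," *J. Optim. Theory Appl.*, vol. 189, pp. 437–457, 2021.

[12] H. Mohammadi, M. Razaviyayn, and M. R. Jovanović, "Tradeoffs between convergence rate and noise amplification for momentum-based accelerated optimization algorithms," arXiv:2209.11920, 2022.

[13] E. Paquette and T. Trogdon, "Universality for the conjugate gradient and MINRES algorithms on sample covariance matrices," *Comm. Pure Appl. Math.*, vol. 76, 2023.

[14] B. T. Polyak, "Some methods of speeding up the convergence of iteration methods," *USSR Comput. Math. Math. Phys.*, vol. 4, no. 5, pp. 1–17, 1964.

[15] M. J. D. Powell, "Some convergence properties of the conjugate gradient method," *Math. Programming*, vol. 11, pp. 42–49, 1976.

[16] D. Scieur and F. Pedregosa, "Universal average-case optimality of Polyak momentum," in *Proc. Int. Conf. Machine Learning*, 2020.
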